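# Learning Distributions from Anonymous Tuples

Claude

*Autonomous unpublished manuscript*

## Abstract

In anonymous sampling there are $k$ unknown distributions, called sources. Each observation contains one independent draw from every source, with no record of which source produced which draw. The goal is to recover all the sources up to a renaming. Over a finite domain this is parameter estimation for Poisson multinomial distributions. Density estimation for these distributions is well studied, but to our knowledge the sample complexity of recovering the sources has remained open even on a domain of two points.

We study the problem with no assumption on the sources, measuring error uniformly over any class of events of VC dimension $d$. For every fixed $k$, we show that $\Theta_k(d/\varepsilon^4+1/\varepsilon^{2k})$ observations are necessary and sufficient for error $\varepsilon$. For total variation distance on a finite domain, this is attained in polynomial time. For every fixed small $\varepsilon$ and growing $k$, the sample complexity is $\Theta(k^2d/\varepsilon^4)+k^{\Theta_\varepsilon(\log k)}$, so it is quasi-polynomial in the number of sources. On domains of fixed size we also determine how this exponent depends on $\varepsilon$. Finally, testing whether the sources are identical takes $\Theta(k^2d/\varepsilon^4)$ observations, with absolute constants.

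## 1 Introduction

In *anonymous sampling*, each of $k$ sources $P_1,\dots,P_k$ produces one independent observation per round, and the learner receives the $k$ observations in random order. Examples include auctions whose bids are published without names, sensors that transmit without identifiers, and users who report repeatedly through a shuffler. The learner wants to estimate *every* source. The names cannot be recovered, so an answer is judged after the best matching of estimates to sources.

If the names were kept, $O((d+\log k)/\varepsilon^2)$ rounds would suffice to estimate each source within $\varepsilon$ on a class of events of VC dimension $d$. Without names, a single observation only carries information about the average $\frac1k\sum_iP_i$. Everything else must be read from the dependence among the observations of one round.

Over a finite domain the histogram of a round follows a *Poisson multinomial distribution*, which for two outcomes is a *Poisson binomial distribution*. The law of this histogram can be learned from a number of rounds independent of $k$ [4, 5, 6, 8]. Recovering the sources is harder. Diakonikolas, Kane and Stewart [9] showed that it requires $2^{\Omega(1/\varepsilon)}$ rounds for $k=\Theta(1/\varepsilon)$ coins, and the classical approach through roots of polynomials uses a number of rounds exponential in $k$. This leaves two basic questions. What is the optimal rate for a given number of sources? And does constant accuracy require exponentially many rounds in $k$, or only polynomially many?

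We settle both questions. The answer to the second lies strictly between the two alternatives.

**Our Anonymous Learner** (Informal): Fix any class of events of VC dimension $d\ge2$. The number of rounds that is necessary and sufficient to recover $k$ arbitrary sources within a small error $\varepsilon$ is

- $\Theta_k(d/\varepsilon^4+1/\varepsilon^{2k})$ if $k$ is fixed, and
- $\Theta(k^2d/\varepsilon^4)+k^{\Theta_\varepsilon(\log k)}$ if $\varepsilon$ is fixed and $k$ grows.

In both cases the expensive term is independent of $d$.

**Remark 1.1 (Choice of events).** Taking all subsets of a $d$-point domain gives total variation distance. Taking half-lines and their complements gives Kolmogorov distance on $\mathbb R$, with $d=2$. Thus, for fixed $k$, the bid distributions of $k$ anonymous independent bidders can be estimated from $N$ auctions at the minimax rate $N^{-1/(2k)}$.

### 1.1 Related Work

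Unordered pairs, the case $k=2$, were studied in parametric models by Hinkley [15]. Dumitrescu and Khmaladze [11] developed asymptotic nonparametric tests for them, which detect alternatives at the scale $N^{-1/4}$. For general $k$, Lamy [17] proved identification in anonymous auctions by expressing the distribution functions as roots of a polynomial, and studied estimation under regularity assumptions. Chen and Wang [3] found optimal tests between known systems of anonymous sources. Han and Niles-Weed [13] bounded the distance between one anonymous round and an iid sample.

Density estimation for Poisson binomial and multinomial distributions was developed in [4, 5, 6, 8]. These guarantees do not recover the sources. The closest results on parameter estimation are the lower bound of [9] mentioned above, and an upper bound exponential in $k$ by Fotakis et al. [12], in a model with additional sampling access. For $k$ coins we obtain matching bounds $k^{\Theta(\log k/\varepsilon)}$ for all small $\varepsilon\ge k^{-1/2}$.

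In a related mixture problem, each observation contains several draws from the *same* random source [18, 20, 23]. In our model two draws in a round never come from the same source. Reducing dimension with second moments and then matching higher moments is a strategy used in [18, 20]. Doss et al. [10] used it to obtain a two-term minimax rate for Gaussian mixtures. The exponent $1/(2k)$ also appears in the deconvolution of uniform $k$-atomic measures [16].

Our second-moment identity extends one of Brahmbhatt, Saket and Raghuveer [2]. They consider bags containing fixed numbers of points from two distributions, and show that drawing a pair without replacement changes the covariance of its difference by a rank-one term.

Sec. 1.2 gives the definitions, Sec. 1.3 the theorems, and Sec. 1.4 an outline of the arguments. Sec. 2 collects standard tools, and Sec. 3 constructs the two estimators on which our algorithms rest. The upper bounds are proved in Secs. 4–6 and the lower bounds in Sec. 7.

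### 1.2 Problem Definition

**Definition 1.2 (Tuple Oracle).** A *system* is a sequence $\mathbf P=(P_1,\dots,P_k)$ of distributions on a domain $\mathcal X$. The oracle $\mathsf{Ex}(\mathbf P)$ draws $X_i\sim P_i$ independently and returns $X_1,\dots,X_k$ in uniformly random order. Different calls are independent.

Let $\mathcal F$ be a countable class of measurable functions $\mathcal X\to\{0,1\}$, and write $P(f)=\mathbb E_Pf$. For maps $p,q:\mathcal F\to\mathbb R$ let $\|p-q\|_{\mathcal F}=\sup_{f\in\mathcal F}|p(f)-q(f)|$. For sequences of $k$ such maps define the pseudometric
$$\mathrm{dist}_{\mathcal F}(\mathbf p,\mathbf q)=\min_{\omega\in S_k}\max_{i\in[k]}\|p_i-q_{\omega(i)}\|_{\mathcal F}.$$

We study two sample complexities.

- $N_{\sf learn}$ is the least number of tuples from which some algorithm outputs $\hat{\mathbf p}$ with $\mathrm{dist}_{\mathcal F}(\hat{\mathbf p},\mathbf P)\le\varepsilon$, with probability at least $3/4$ for every $\mathbf P$.
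- $N_{\sf test}$ is the least number of tuples from which some algorithm distinguishes $P_1=\dots=P_k$ from $\max_{i,j}\|P_i-P_j\|_{\mathcal F}>\varepsilon$, with probability at least $3/4$ in each case.

Each $\hat p_i$ may be replaced by a distribution within $\varepsilon$ of it, which at most doubles the error. Confidence $1-\delta$ costs a factor $O(\log(1/\delta))$ in samples and a constant factor in error: repeat the learner and keep an output that is close to most of the others.

### 1.3 Our results

Throughout, $k\ge2$, $0<\varepsilon\le1/260$, and $\mathcal F$ is *any* class of VC dimension $d\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter. We write $2^{[d]}$ for the class of all subsets of a $d$-point domain.

We begin with the cost of detecting any difference between the sources.

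**Theorem 1.3.** $N_{\sf test}=\Theta(k^2d/\varepsilon^4)$.

The test uses only first and second moments. Learning requires moments up to order $k$, but their cost need not be multiplied by $d$.

**Theorem 1.4.** $N_{\sf learn}=\Theta_k\big(d/\varepsilon^4+1/\varepsilon^{2k}\big)$. For $\mathcal F=2^{[d]}$ and every fixed $k$, the upper bound is attained by a randomized algorithm running in time polynomial in $d$ and $1/\varepsilon$.

The next result treats many sources. All its constants are absolute.

**Theorem 1.5.** We have
$$c\,k^2d/\varepsilon^4\ \le\ N_{\sf learn}\ \le\ C\,k^2d/\varepsilon^4+k^{C\log k/\varepsilon^2}.$$
Moreover, if $\varepsilon\ge1/k$ then $N_{\sf learn}\ge\exp\big(c\log^2(2k\varepsilon)/\varepsilon\big)$.

For fixed $\varepsilon$ the two bounds match, up to the constant in the exponent of $k^{\log k}$. That constant is of order $1/\varepsilon$ in the lower bound and $1/\varepsilon^2$ in the upper bound. We do not close this gap for general classes, but we do close it on domains of fixed size.

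**Theorem 1.6.** For $\mathcal F=2^{[d]}$ we have $N_{\sf learn}\le k^{Cd^2\log(kd)/\varepsilon}$. Consequently, for every fixed $d$ and all $\varepsilon\ge k^{-1/2}$,
$$N_{\sf learn}=k^{\Theta_d(\log k/\varepsilon)}.$$

### 1.4 Our Techniques

**Theorem 1.3: Pairs within and across tuples.** Associate with each event the vector $v(f)=(P_1(f),\dots,P_k(f))$. Pairs taken from two different tuples estimate $\sum_{i,j}P_i(f)P_j(g)$. Pairs taken without replacement from one tuple estimate the same sum over $i\ne j$. The difference is $\langle v(f),v(g)\rangle$, so the Euclidean geometry of these vectors is observable although their coordinates are not.

A tuple contains order $k^2$ pairs. A suitably centered estimator nevertheless has uniform error $O(k\sqrt{d/m})$ from $2m$ tuples. We prove this by chaining a quadratic form in random signs.

**Theorem 1.4: Few sources.** The vectors $v(f)$ lie in $\mathbb R^k$, so at most $k$ events span them. We find an approximate spanning set by Gram–Schmidt elimination on the estimated inner products. This is the only step whose sample size depends on $d$. It remains to locate $k$ points in at most $k$ dimensions. For this it suffices to know their moments of order at most $k$ within $c_k\varepsilon^k$.

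**Theorems 1.5 and 1.6: Many sources.** Pool $q$ tuples and sum a function over all ordered choices of $s$ distinct entries. The expectation is a polynomial in $q$. Its linear coefficient isolates the choices in which all $s$ entries come from one source. We can therefore evaluate any test on $s$ draws from a common source, summed over the sources, using $k^{O(s)}$ tuples.

If two systems cannot be matched, Hall's theorem gives such a test that separates them with $s=O(\log k/\varepsilon^2)$. On a fixed domain, a polynomial kernel reduces the order to $O(\log k/\varepsilon)$.

**Lower bounds.** For the dimension term we perturb two sources in opposite directions, which cancels the linear part of the likelihood ratio. The other terms arise already for coins. As in [9], we use level sets of a Chebyshev polynomial to match moments. We combine many level sets with integer multiplicities taken from an extrapolation formula. This multiplies the number of matched moments by a logarithmic factor while leaving one coin isolated.

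## 2 Preliminaries

For bounded functions $f,g$ and a tuple $B$, let
$$v(f)=(P_i(f))_{i\in[k]},\qquad G(f,g)=\langle v(f),v(g)\rangle,\qquad B(f)=\sum_{x\in B}f(x).$$
For $\phi:\mathcal X^s\to[0,1]$ let $M_{\mathbf P}(\phi)=\sum_iP_i^{\otimes s}(\phi)$.

**VC classes.** We use three standard facts about a class of VC dimension $d$ [7, 14, 24].

1. It has at most $(en/d)^d$ traces on $n\ge d$ points.
2. For any distribution $\nu$ and $\gamma\in(0,1]$, it has a $\gamma$-net of size at most $(C/\gamma)^d$ in the pseudometric $\nu(f\ne g)$.
3. The expected uniform deviation of empirical means over $m$ iid points is at most $C\sqrt{d/m}$.

By the first fact, the class of products $(x,x')\mapsto f(x)g(x')$ with $f,g\in\mathcal F$ has VC dimension $O(d)$.

**Quadratic forms.** For a vector $\sigma$ of independent uniform signs, the Hanson–Wright inequality [22] states that
$$\Pr\big[|\sigma^{\sf T}A\sigma-\operatorname{tr}A|>t\big]\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|_2\}\big).$$
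Suppose $A_1,\dots,A_K$ have Frobenius norm at most $a$ and operator norm at most $b$. A union bound and integration give
$$\mathbb E\max_{l\le K}|\sigma^{\sf T}A_l\sigma-\operatorname{tr}A_l|\le C\big(a\sqrt{\log 2K}+b\log 2K\big).\tag{1}$$

**Matchings.** The next lemma turns the absence of a matching into a difference of sums.

**Lemma 2.1.** Let $\varrho$ be a pseudometric on distributions. Suppose no permutation $\omega$ satisfies $\varrho(P_i,Q_{\omega(i)})\le r$ for all $i$. Then there are nonempty $I,I'\subseteq[k]$ such that:

(i) $\varrho(P_i,Q_j)>r$ for all $i\in I$ and $j\in I'$;

(ii) if $\Phi$ is $[0,1]$-valued, $\Phi(P_i)\ge1-\frac1{4k}$ for $i\in I$, and $\Phi(Q_j)\le\frac1{4k}$ for $j\in I'$, then
$$\sum_{i=1}^k\Phi(P_i)-\sum_{j=1}^k\Phi(Q_j)\ge\tfrac12.$$

*Proof.* Join $i$ to $j$ when $\varrho(P_i,Q_j)\le r$. By Hall's theorem some set $I$ has at most $|I|-1$ neighbors. Let $I'$ consist of its non-neighbors, so that (i) holds. In (ii), the first sum is at least $|I|-\frac14$ and the second is at most $|I|-1+\frac14$. ∎

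## 3 Tuple statistics estimation

### 3.1 Inner products

> **Algorithm 1: GramEstimator.**
> **Input:** $\mathsf{Ex}(\mathbf P)$, $m$.
> 1. Draw tuples $B_1,B_1',\dots,B_m,B_m'$.
> 2. **Return** the symmetric bilinear form
> $$\hat G(f,g)=\frac1{2m}\sum_{t=1}^m\Big[B_t(fg)+B'_t(fg)-\big(B_t(f)-B_t'(f)\big)\big(B_t(g)-B_t'(g)\big)\Big].$$

**Lemma 3.1.** If $m\ge kd$, then
$$\mathbb E\sup_{f,g\in\mathcal F}|\hat G(f,g)-G(f,g)|\le Ck\sqrt{d/m}.$$
In particular, for $\eta\in(0,1]$, $O(k^2d/\eta^2)$ tuples ensure that with probability at least $9/10$,
$$\sup_{f,g\in\mathcal F}|\hat G(f,g)-G(f,g)|\le\eta.\tag{2}$$

*Proof.* Let $X_{ti}$ and $X'_{ti}$ be the entries of $B_t$ and $B_t'$ drawn from $P_i$. Put $a_{ti}(f)=f(X_{ti})-f(X'_{ti})$ and $a_t(f)=(a_{ti}(f))_{i\in[k]}$. Expanding the product in Algorithm 1 gives $2m\hat G=U-W$, where
$$U(f,g)=\sum_{t,i}\big[f(X_{ti})g(X'_{ti})+f(X'_{ti})g(X_{ti})\big],\qquad W(f,g)=\sum_t\sum_{i\ne j}a_{ti}(f)a_{tj}(g).$$
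For each $i$, the pairs $(X_{ti},X'_{ti})$ are iid from $P_i^{\otimes2}$. Applying the uniform deviation bound to the product class and summing over $i$ gives
$$\mathbb E\sup|U-2mG|\le Ck\sqrt{dm}.$$

It remains to prove the same bound for $W$. Exchanging $X_{ti}$ with $X'_{ti}$ preserves the joint distribution and negates $a_{ti}(f)$ for all $f$. Hence, as a process indexed by $(f,g)$, $W$ has the law of
$$\sigma^{\sf T}A_{f,g}\sigma-\operatorname{tr}A_{f,g}.$$
Here $\sigma\in\{\pm1\}^{km}$ is uniform and independent of the sample, and $A_{f,g}$ is block diagonal with blocks $a_t(f)a_t(g)^{\sf T}$.

Condition on the $n=2km$ sample points, and let $\nu$ be their empirical distribution. Take $\{0,1\}$-valued functions with $\nu(f\ne f')\le r^2$ and $\nu(g\ne g')\le r^2$. Then $\sum_t\|a_t(f-f')\|_2^2\le4kmr^2$, and likewise for $g-g'$. The blocks of $A_{f,g}-A_{f',g'}$ are
$$a_t(f-f')a_t(g)^{\sf T}+a_t(f')a_t(g-g')^{\sf T}.$$
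Since $\|a_t(h)\|_2\le\sqrt k$ for every $\{0,1\}$-valued $h$, we obtain
$$\|A_{f,g}-A_{f',g'}\|_F\le4kr\sqrt m,\qquad\|A_{f,g}-A_{f',g'}\|_2\le2k.\tag{3}$$

Let $J=\lceil\log_4(n/d)\rceil$. For $0\le j<J$ take a $4^{-j}$-net $\mathcal F_j$ of $\mathcal F$ under $\nu$. Let $\mathcal F_J$ contain one function for each trace on the sample, and let $\mathcal F_{-1}=\{0\}$. These sets can be chosen with $\log|\mathcal F_j|\le Cd(j+1)$.

Write $f_j$ for a nearest member of $\mathcal F_j$ to $f$. Then
$$A_{f,g}=\sum_{j=0}^J\big(A_{f_j,g_j}-A_{f_{j-1},g_{j-1}}\big).$$
The $j$th summand takes at most $e^{Cd(j+1)}$ values and satisfies (3) with $r^2=5\cdot4^{-j}$. By (1),
$$\mathbb E\sup|W|\le C\sum_{j=0}^J\Big(k2^{-j}\sqrt{md(j+1)}+kd(j+1)\Big)\le C\big(k\sqrt{md}+kd(J+1)^2\big).$$
As $m\ge kd$, we have $n/d\le2(m/d)^2$, and so $(J+1)^2\le C\sqrt{m/d}$. This proves the bound in expectation. Markov's inequality gives (2). ∎

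### 3.2 Repeated draws from one source

**Lemma 3.2.** Let $\mathcal H$ be a finite family of functions $\mathcal X^s\to[0,1]$, and let $\zeta\in(0,1)$. Using
$$O\big(s(2ek)^{2s}\zeta^{-2}\log(20|\mathcal H|)\big)$$
tuples, one can estimate $M_{\mathbf P}(\phi)$ within $\zeta$ for all $\phi\in\mathcal H$ simultaneously, with probability at least $9/10$.

*Proof.* Draw $s$ tuples and fix $\phi$. For $1\le q\le s$, let $Z_q$ be the sum of $\phi$ over all ordered choices of $s$ distinct positions among the $qk$ entries of the first $q$ tuples. This sum can be computed without knowing the sources of the entries.

Group its terms by their sequence of sources $(i_1,\dots,i_s)$. If source $i$ occurs $n_i$ times in the sequence, the group has $\prod_i(q)_{n_i}$ terms, where $(q)_n=q(q-1)\cdots(q-n+1)$. Entries with different (tuple, source) indices are independent. Therefore $\mathbb EZ_q=z(q)$, where
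$$z(q)=\sum_{i_1,\dots,i_s}\Big(\prod_i(q)_{n_i}\Big)\,(P_{i_1}\otimes\dots\otimes P_{i_s})(\phi).$$

This is a polynomial of degree at most $s$ with $z(0)=0$. A sequence containing two different sources contributes a multiple of $q^2$. Hence
$$z'(0)=(-1)^{s-1}(s-1)!\,M_{\mathbf P}(\phi).$$
The polynomial $z(q)/q$ has degree less than $s$ and equals $z'(0)$ at zero. Its $s$th finite difference vanishes, so
$$Y=\frac1{(s-1)!}\sum_{q=1}^s(-1)^{s-q}\binom sq\frac{Z_q}q$$
has expectation $M_{\mathbf P}(\phi)$.

Finally, $0\le Z_q/q\le k^ss^{s-1}$ and $s^{s-1}/(s-1)!\le e^s$. Thus $|Y|\le(2ek)^s$. Average independent copies of $Y$, and apply Hoeffding's inequality with a union bound over $\mathcal H$. ∎

Taking $\phi(x_1,\dots,x_s)=f_1(x_1)\cdots f_l(x_l)$ with $l\le s$, the lemma estimates the moment $\sum_iP_i(f_1)\cdots P_i(f_l)$.

## 4 Proofs of Theorems 1.3 and 1.4

All our lower bounds are contained in the following lemma, which is proved in Sec. 7.

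**Lemma 4.1.**

(i) Both $N_{\sf test}$ and $N_{\sf learn}$ are at least $ck^2d/\varepsilon^4$.

(ii) $N_{\sf learn}\ge(100k\varepsilon)^{-2k}$.

(iii) If $\varepsilon\ge1/k$, then $N_{\sf learn}\ge\exp\big(c\log^2(2k\varepsilon)/\varepsilon\big)$.

*Proof (of Theorem 1.3).* Let $\mu(f)=\frac1k\sum_iP_i(f)$ and
$$V(f)=\sum_i(P_i(f)-\mu(f))^2=G(f,f)-k\mu(f)^2.$$
If the sources are identical then $V\equiv0$. If two of them are more than $\varepsilon$ apart then $\sup_fV(f)>\varepsilon^2/2$.

Run Algorithm 1 and put $\hat\mu(f)=\frac1{km}\sum_tB_t(f)$. Averaging the uniform deviation bounds for the $k$ sources gives $\mathbb E\|\hat\mu-\mu\|_{\mathcal F}\le C\sqrt{d/m}$. By Lemma 3.1, the estimate $\hat V(f)=\hat G(f,f)-k\hat\mu(f)^2$ therefore has expected uniform error at most $Ck\sqrt{d/m}$.

For a suitable $m=O(k^2d/\varepsilon^4)$, this error is below $\varepsilon^2/4$ with probability at least $3/4$. The test declares the sources different if $\sup_f\hat V(f)>\varepsilon^2/4$. The lower bound is Lemma 4.1(i). ∎

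For Theorem 1.4 we use the following algorithm. For a bilinear form $R$, write $\|R\|=\sup_{f,g\in\mathcal F}|R(f,g)|$.

> **Algorithm 2: Learner for few sources.**
> **Input:** $\mathsf{Ex}(\mathbf P)$, $\eta$, $\zeta$. Set $\eta'=25^k\eta$ and $\tau=4(k+1)\eta'$.
> 1. Compute $\hat G$ using Lemma 3.1 with accuracy $\eta$. Let $\Pi_0$ be the identity map on functions.
> 2. For $j=1,\dots,k+1$:
>    - a. Let $R_j(f,g)=\hat G(\Pi_{j-1}f,\Pi_{j-1}g)$. Find $g,g'\in\mathcal F$ with $|R_j(g,g')|\ge\|R_j\|/2$.
>    - b. If $|R_j(g,g')|\le\tau$, set $r=j-1$ and go to Step 3.
>    - c. Choose $f_j\in\{g,g'\}$ maximizing $R_j(f_j,f_j)$. Set $h_j=\Pi_{j-1}f_j$ and
>    $$\Pi_jf=\Pi_{j-1}f-\frac{R_j(f,f_j)}{R_j(f_j,f_j)}\,h_j.$$
> 3. Let $y_i=(P_i(f_1),\dots,P_i(f_r))$. Using fresh tuples and Lemma 3.2, estimate $\sum_iy_i^\alpha$ within $\zeta$ for all multi-indices with $|\alpha|\le k$.
> 4. On a grid of mesh $\zeta/k^2$ in $[0,1]^r$, find $z_1,\dots,z_k$ whose corresponding moments are within $2\zeta$ of the estimates.
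> 5. Unroll Step 2.c to write $\Pi_rf=f-\sum_{l\le r}b_l(f)f_l$. **Return** $\hat p_i(f)=\sum_{l\le r}b_l(f)z_{il}$ for $i\in[k]$.

The algorithm returns an arbitrary answer if a step is undefined or the condition in Step 2.b is never met. Its analysis rests on two lemmas, proved in Secs. 4.1 and 4.2.

**Lemma 4.2.** If (2) holds, then Step 2 stops with $r\le k$, and every $f\in\mathcal F$ satisfies
$$\sum_l|b_l(f)|\le5^k\qquad\text{and}\qquad\|v(\Pi_rf)\|_2^2\le3\tau.$$

**Lemma 4.3.** Let $r\le k$ and $y_1,\dots,y_k,z_1,\dots,z_k\in[0,1]^r$. Suppose $|\sum_iy_i^\alpha-\sum_iz_i^\alpha|\le\zeta$ for all $|\alpha|\le k$, where $\zeta>0$. Then some permutation $\omega$ satisfies $\max_i\|y_i-z_{\omega(i)}\|_\infty\le C_k\zeta^{1/k}$.

*Proof (of Theorem 1.4).* Both estimation steps succeed with probability at least $4/5$. Assume that they do.

Rounding the $y_i$ to the grid changes each moment by at most $\zeta$, so Step 4 finds a solution. The moments of any solution are within $3\zeta$ of the true ones. Also,
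$$P_i(f)=P_i(\Pi_rf)+\sum_lb_l(f)y_{il}.$$
Lemmas 4.2 and 4.3 now give
$$\mathrm{dist}_{\mathcal F}(\hat{\mathbf p},\mathbf P)\le\sqrt{3\tau}+5^kC_k(3\zeta)^{1/k}.$$
This is at most $\varepsilon$ for $\eta=c_k\varepsilon^2$ and $\zeta=c_k\varepsilon^k$. With these values, Step 1 uses $O_k(d/\varepsilon^4)$ tuples and Step 3 uses $O_k(\varepsilon^{-2k})$. The matching lower bound follows from Lemma 4.1(i) and (ii).

For $\mathcal F=2^{[d]}$, each $R_j$ is an explicit $d\times d$ matrix and $\|R_j\|$ is its cut norm. The randomized polynomial-time algorithm of Alon and Naor [1] finds sets achieving at least $0.56\|R_j\|$ in expectation. Repeating it implements every call to Step 2.a, with total failure probability below $1/20$.

Step 4 examines $C_k\varepsilon^{-O(k^3)}$ candidates. The coefficients $b_l$ are linear in $f$, so each $\hat p_i$ is returned as a vector in $\mathbb R^d$. The running time is therefore polynomial for fixed $k$. ∎

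### 4.1 Proof of Lemma 4.2

We show by induction that, for $f\in\mathcal F$, the function $\Pi_jf$ is a combination of $f,f_1,\dots,f_j$ whose coefficients have total absolute value at most $5^j$. This is clear for $j=0$.

Assume it for $j-1\le k$. By bilinearity and (2), for all $f,g\in\mathcal F$,
$$\big|R_j(f,g)-\langle v(\Pi_{j-1}f),v(\Pi_{j-1}g)\rangle\big|\le\eta'.\tag{4}$$
Suppose round $j$ does not stop, so that $|R_j(g,g')|>\tau\ge4\eta'$. By (4) and Cauchy–Schwarz,
$$R_j(f_j,f_j)\ge|R_j(g,g')|-2\eta'\ge\tfrac12|R_j(g,g')|\ge\max\{\tau/2,\ \|R_j\|/4\}.$$
The multiplier of $h_j$ in Step 2.c thus has absolute value at most $4$. The coefficient sum grows by a factor of at most $5$, which completes the induction.

Step 2.c is Gram–Schmidt elimination for the form $\hat G$. Hence $\hat G(h_i,h_j)=0$ for $i\ne j$, while $\hat G(h_j,h_j)\ge\tau/2$.

Suppose none of the $k+1$ rounds stops. By (2) and the coefficient bound, the Gram matrix of $v(h_1),\dots,v(h_{k+1})$ has off-diagonal entries of absolute value at most $\eta'$. Its diagonal entries are at least $\tau/2-\eta'=(2k+1)\eta'$. It is therefore strictly diagonally dominant, and so nonsingular. This is impossible for $k+1$ vectors in $\mathbb R^k$.

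Thus Step 2 stops with $r\le k$, and at that point $\|R_{r+1}\|\le2\tau$. By (4), $\|v(\Pi_rf)\|_2^2\le2\tau+\eta'\le3\tau$. ∎

### 4.2 Proof of Lemma 4.3

We project onto a line and use the classical perturbation argument for roots of polynomials, due to Ostrowski. We may assume $r\ge1$.

Let $w$ be uniform in $[-1/r,1/r]^r$. For fixed $u\neq0$, condition on all coordinates of $w$ except one where $|u_l|$ is largest. This gives
$$\Pr\big[|\langle w,u\rangle|<\theta\|u\|_\infty\big]\le r\theta.$$
By a union bound there is a $w$ with $\|w\|_1\le1$ such that
$$\|y_i-z_j\|_\infty\le2rk^2\,|\langle w,y_i-z_j\rangle|\qquad\text{for all }i,j.\tag{5}$$

The numbers $a_i=\langle w,y_i\rangle$ and $a_i'=\langle w,z_i\rangle$ lie in $[-1,1]$. Since $\|w\|_1\le1$, their power sums of orders $1,\dots,k$ differ by at most $\zeta$. By Newton's identities, the polynomials $p(x)=\prod_i(x-a_i)$ and $q(x)=\prod_i(x-a_i')$ satisfy $|p(x)-q(x)|\le K\zeta$ for complex $|x|\le2$, where $K$ depends only on $k$.

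Put $\rho=2(K\zeta)^{1/k}$. If $\rho>1$ the lemma is trivial. Otherwise consider the union of the open discs of radius $\rho$ centered at the $a_i$. On its boundary,
$$|p|\ge\rho^k>|p-q|.$$
By Rouché's theorem, each connected component contains equally many roots of $p$ and of $q$. Each component has diameter at most $2k\rho$. Match the roots within components and apply (5). ∎

## 5 Proof of Theorem 1.5

To keep the coefficient of $d/\varepsilon^4$ at $O(k^2)$, we replace the spanning set by a net. Set
$$\eta=\varepsilon^2/48,\qquad\gamma=\varepsilon/8,\qquad s=\big\lceil\ln(8k^3)/(2\gamma^2)\big\rceil.$$

For finite $\mathcal G\subseteq\mathcal F$ we define a family $\mathcal H(\mathcal G)$ of tests $\mathcal X^s\to\{0,1\}$. A test is specified by events $g_1,\dots,g_{k^2}\in\mathcal G$ and by $k$ centers in $\{0,\frac1s,\dots,1\}^{k^2}$, with repetitions allowed. It accepts $(x_1,\dots,x_s)$ if the vector of empirical frequencies of these events is within $\ell_\infty$ distance $2\gamma$ of some center. Thus
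$$|\mathcal H(\mathcal G)|\le|\mathcal G|^{k^2}(s+1)^{k^3}.$$

> **Algorithm 3: Learner for many sources.**
> **Input:** $\mathsf{Ex}(\mathbf P)$, $\varepsilon$.
> 1. Compute $\hat G$ using Lemma 3.1 with accuracy $\eta$.
> 2. Choose a maximal $\mathcal G\subseteq\mathcal F$ such that $\hat G(g-g',g-g')>8\eta$ for distinct $g,g'\in\mathcal G$. For each $f\in\mathcal F$ choose $g_f\in\mathcal G$ with $\hat G(f-g_f,f-g_f)\le8\eta$.
> 3. Using fresh tuples and Lemma 3.2, estimate $M_{\mathbf P}(\phi)$ within $1/8$ for all $\phi\in\mathcal H(\mathcal G)$.
> 4. Choose any system $\mathbf Q$ whose values $M_{\mathbf Q}(\phi)$ are within $1/8$ of these estimates.
> 5. **Return** $\hat p_i(f)=Q_i(g_f)$ for $i\in[k]$.

Step 4 only involves distributions on the finite partition generated by $\mathcal G$. We make no claim about its running time. The algorithm returns an arbitrary answer if Step 4 is infeasible or if $\mathcal G$ exceeds the size bound in the next lemma.

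**Lemma 5.1.** If (2) holds, then $|\mathcal G|\le(1+\sqrt{k/\eta})^k$, and $\|v(f)-v(g_f)\|_2\le\varepsilon/2$ for all $f\in\mathcal F$.

**Lemma 5.2.** If $|M_{\mathbf P}(\phi)-M_{\mathbf Q}(\phi)|\le1/4$ for all $\phi\in\mathcal H(\mathcal G)$, then $\mathrm{dist}_{\mathcal G}(\mathbf P,\mathbf Q)\le\varepsilon/2$.

*Proof (of Theorem 1.5).* Both estimation steps succeed with probability at least $4/5$. In that case $\mathbf P$ is feasible in Step 4, and the chosen $\mathbf Q$ satisfies the hypothesis of Lemma 5.2. The two lemmas give one permutation $\omega$ such that, for all $i$ and $f$,
$$|P_i(f)-\hat p_{\omega(i)}(f)|\le|P_i(f)-P_i(g_f)|+|P_i(g_f)-Q_{\omega(i)}(g_f)|\le\varepsilon.$$

Step 1 uses $O(k^2d/\varepsilon^4)$ tuples. By Lemma 5.1, $\log|\mathcal H(\mathcal G)|=O(k^3\log(k/\varepsilon))$. Step 3 therefore uses $k^{O(s)}=k^{O(\log k/\varepsilon^2)}$ tuples. The lower bounds are Lemma 4.1(i) and (iii). ∎

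*Proof (of Lemma 5.1).* By (2), $\hat G(f-g,f-g)$ is within $4\eta$ of $\|v(f)-v(g)\|_2^2$. Hence
$$\|v(f)-v(g_f)\|_2^2\le12\eta=\varepsilon^2/4.$$
For the same reason, the points $v(g)\in[0,1]^k$ with $g\in\mathcal G$ are more than $2\sqrt\eta$ apart. A cube of side $\sqrt{\eta/k}$ contains at most one of them, which gives the size bound. ∎

*Proof (of Lemma 5.2).* Suppose $\mathrm{dist}_{\mathcal G}(\mathbf P,\mathbf Q)>4\gamma$, and take $I,I'$ from Lemma 2.1. For each $(i,j)\in I\times I'$ choose $g_{ij}\in\mathcal G$ with
$$|P_i(g_{ij})-Q_j(g_{ij})|>4\gamma.$$
Let $\phi\in\mathcal H(\mathcal G)$ use these events. For its centers, take their probability vectors under each $P_i$ with $i\in I$, rounded to the grid. The rounding error is at most $1/s\le\gamma$.

By Hoeffding's inequality, $s$ iid draws from any distribution estimate all the chosen events within $\gamma$, except with probability
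$$2k^2e^{-2s\gamma^2}\le\frac1{4k}.$$
When the estimates are this accurate, a sample from $P_i$ with $i\in I$ is accepted. A sample from $Q_j$ with $j\in I'$ is rejected, because for every $i\in I$ its frequency of $g_{ij}$ differs from the corresponding coordinate of the $i$th center by more than $2\gamma$.

Lemma 2.1(ii) with $\Phi(P)=P^{\otimes s}(\phi)$ now gives $M_{\mathbf P}(\phi)-M_{\mathbf Q}(\phi)\ge1/2$, a contradiction. ∎

## 6 Proof of Theorem 1.6

We regard distributions on $[d]$ as vectors in $[0,1]^d$. In this section set
$$\gamma=\varepsilon/d,\qquad \ell=\lceil8/\gamma\rceil,\qquad p=\lceil\log_4(36kd)\rceil,\qquad s=dp\ell.$$
The tests of Sec. 5 are replaced by polynomials built from a Jackson kernel.

**Lemma 6.1.** For every finite nonempty $S\subseteq[-1,1]^d$ there is a polynomial $\Phi:[-1,1]^d\to[0,1]$ such that:

(i) $\Phi$ has degree at most $s$, and the absolute values of its coefficients sum to at most $9^s$;

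(ii) $\Phi\ge1-\frac1{4k}$ on $S$;

(iii) $\Phi\le\frac1{4k}$ at all points whose $\ell_\infty$ distance from $S$ exceeds $2\gamma$.

*Proof (of Theorem 1.6).* Use Lemma 3.2 to estimate all moments $\sum_iP_i^\alpha$ with $|\alpha|\le s$ within $9^{-s}/8$. There are at most $(s+1)^d$ of them. This takes $k^{O(s)}$ tuples, and $s=O(d^2\log(kd)/\varepsilon)$. Output any system $\mathbf Q$ whose moments are within $9^{-s}/8$ of the estimates.

If the estimation succeeds, such a system exists. Moreover, every polynomial from Lemma 6.1 then satisfies
$$\Big|\sum_i\Phi(P_i)-\sum_j\Phi(Q_j)\Big|\le\tfrac14.$$
If $\mathbf P$ and $\mathbf Q$ could not be matched within $\ell_\infty$ distance $2\gamma$, Lemma 2.1 with $S=\{P_i:i\in I\}$ would contradict this bound. So they can be matched within total variation distance $d\gamma=\varepsilon$.

For $\varepsilon\ge k^{-1/2}$ we have $\log(2k\varepsilon)\ge\frac12\log k$, and Lemma 4.1(iii) gives the matching lower bound. ∎

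*Proof (of Lemma 6.1).* Let $D(u)=\sin(\ell u/2)/(\ell\sin(u/2))$. Let $F$ be the probability density on $[-\pi,\pi]$ proportional to $D^{2p}$. It is an even trigonometric polynomial of degree at most $p\ell$.

We have $D(u)\ge0.95$ for $|u|\le1/\ell$, and $|D(u)|\le\pi/(\ell|u|)$ for $|u|\le\pi$. Since $8\le\ell\gamma\le9$, the mass of $F$ outside $[-\gamma,\gamma]$ is at most
$$\frac{2\int_\gamma^\infty(\pi/(\ell u))^{2p}\,du}{(2/\ell)\,0.95^{2p}}\le\ell\gamma\Big(\frac{\pi}{0.95\,\ell\gamma}\Big)^{2p}\le9\cdot4^{-p}\le\frac1{4kd}.$$

For $y=(\cos\theta_1,\dots,\cos\theta_d)$ define the random point $\xi=(\cos(\theta_l+u_l))_{l\le d}$, where the $u_l$ are independent with density $F$. Then $\|\xi-y\|_\infty\le\gamma$ with probability at least $1-\frac1{4k}$.

Let $E$ be the closed $\ell_\infty$ neighborhood of $S$ of radius $\gamma$, and put $\Phi(y)=\Pr[\xi\in E]$. Properties (ii) and (iii) follow. For (i), write
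$$\Phi(y)=\int_{[-\pi,\pi]^d}\mathbf 1_E(\cos w_1,\dots,\cos w_d)\prod_lF(w_l-\theta_l)\,dw.$$
In each $\theta_l$ this is an even trigonometric polynomial of degree at most $p\ell$. Hence
$$\Phi(y)=\sum_{\alpha\in\{0,\dots,p\ell\}^d}\beta_\alpha\prod_lT_{\alpha_l}(y_l),$$
where $T_j$ is the $j$th Chebyshev polynomial. Since $0\le\Phi\le1$, we have $|\beta_\alpha|\le2^d$. The absolute coefficients of $T_j$ sum to at most $3^j$. Those of $\Phi$ therefore sum to at most $2^d(\frac32\,3^{p\ell})^d\le9^s$. ∎

## 7 Proof of Lemma 4.1

All sources in this section are supported on a set shattered by $\mathcal F$. On such a set $\|\cdot\|_{\mathcal F}$ is total variation distance.

We use the usual reduction to testing. Suppose a system is more than $2\varepsilon$ away from every system in the support of some prior. A learner using $N$ tuples then distinguishes the system from the prior with success probability $3/4$. So the two resulting laws of $N$ tuples have total variation distance at least $1/2$.

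### 7.1 The dimension term

We use Paninski's perturbations [19]. Let $D=\lfloor d/2\rfloor$, identify $2D$ shattered points with $[D]\times\{\pm1\}$, and let $U$ be uniform on them. The null system has all sources equal to $U$.

For $\sigma\in\{\pm1\}^D$ put $h_\sigma(j,b)=\sigma_jb$, and let $\beta=5\varepsilon$. The alternative indexed by $\sigma$ has
$$P_1=(1+\beta h_\sigma)U,\qquad P_2=(1-\beta h_\sigma)U,\qquad P_i=U\ \text{ for }i\ge3.$$
It is at distance $\beta/2>2\varepsilon$ from the null, and $\|P_1-P_2\|_{\mathcal F}=\beta>\varepsilon$. Thus both a learner and a tester must distinguish it from the null.

The density of one tuple with respect to $U^{\otimes k}$ is
$$L_\sigma(x)=\frac1{k(k-1)}\sum_{i\ne j}(1+\beta h_\sigma(x_i))(1-\beta h_\sigma(x_j))=1-\frac{\beta^2}{\binom k2}\sum_{i<j}h_\sigma(x_i)h_\sigma(x_j).$$
Since $U(h_\sigma)=0$ and $U(h_\sigma h_{\sigma'})=\langle\sigma,\sigma'\rangle/D$, we get
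$$\mathbb E_{U^{\otimes k}}[L_\sigma L_{\sigma'}]=1+\frac{\beta^4\langle\sigma,\sigma'\rangle^2}{\binom k2D^2}.$$

Choose $\sigma$ uniformly, and put $\lambda=N\beta^4/(D\binom k2)$. For $\lambda<1/2$, the $\chi^2$ divergence of the law of $N$ tuples from the null satisfies
$$1+\chi^2\le\mathbb E_{\sigma,\sigma'}\exp\big(\lambda\langle\sigma,\sigma'\rangle^2/D\big)\le(1-2\lambda)^{-1/2}.$$
The last step holds because the even moments of a normalized sum of random signs are at most those of a standard Gaussian.

If $\lambda\le1/8$, the total variation distance is at most $\frac12\sqrt{\chi^2}<1/2$. Hence $N>D\binom k2/(8\beta^4)$, which proves (i). ∎

### 7.2 Coins with matching moments

Identify two shattered points with $\{\pm1\}$. A vector $a\in[-1,1]^k$ defines the system $P_i(x)=(1+a_ix)/2$. Coins with parameters $t$ and $t'$ are at distance $|t-t'|/2$. Let $L_a$ be the density of one tuple with respect to the uniform distribution on $\{\pm1\}^k$, and let $\|\cdot\|_2$ denote the $L^2$ norm under that distribution.

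The next proof bounds elementary symmetric polynomials of a centered vector by a contour estimate, as in [13, 21].

**Lemma 7.1.** Let $0<\rho\le1/4$ and $J\ge2$. Suppose $a,b\in[-\rho,\rho]^k$ both sum to zero and satisfy $\sum_ia_i^l=\sum_ib_i^l$ for all $l<J$. Then
$$\|L_a-L_b\|_2^2\le112\Big(\frac kJ\Big)^2\Big(\frac{3\rho^2J}{2k}\Big)^J.$$

*Proof.* Write $E_a(z)=\prod_i(1+a_iz)=\sum_je_j(a)z^j$. Each Fourier coefficient of $L_a$ at level $j$ equals $e_j(a)/\binom kj$. By Parseval's identity,
$$\|L_a-L_b\|_2^2=\sum_{j=1}^k\frac{(e_j(a)-e_j(b))^2}{\binom kj}.$$

Because $a$ sums to zero,
$$|E_a(z)|^2=\prod_i\big(1+2a_i\operatorname{Re}z+a_i^2|z|^2\big)\le e^{k\rho^2|z|^2},$$
and the same holds for $b$. For $\rho|z|\le1/2$, the power series of $\log E_a$ and $\log E_b$ agree below order $J$. Consequently,
$$|\log E_a(z)-\log E_b(z)|\le\sum_{l\ge J}\frac{2k(\rho|z|)^l}{l}\le\frac{4k}J(\rho|z|)^J.$$

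Now use $|e^u-e^w|\le\max\{|e^u|,|e^w|\}\,|u-w|$, and apply Cauchy's estimate to $E_a-E_b$ on the circle $|z|=2\sqrt{j/k}$. Together with $\binom kj\ge(k/j)^j$, this gives
$$\frac{(e_j(a)-e_j(b))^2}{\binom kj}\le\Big(\frac{4k}J\Big)^2\Big(\frac{4\rho^2}k\Big)^J\,j^J\Big(\frac{e^{1/4}}4\Big)^j.$$
Summing over $j$ proves the lemma, because $j^Je^{-j}\le(J/e)^J$, $\sum_{j\ge1}(e^{5/4}/4)^j<7$, and $4/e<3/2$. ∎

For $s\ge2$ and $|y|\le1/2$, let $\mathcal R_s(y)$ be the set of the $s$ roots of $T_s(x)=y$. They all lie in $[-1,1]$.

**Lemma 7.2.**

(i) The members of $\mathcal R_s(y)$ sum to zero. Their $l$th power sum is a polynomial in $y$ of degree at most $\lfloor l/s\rfloor$.

(ii) Some $x_0\in\mathcal R_s(-1/2)$ is at distance at least $1/(4s)$ from every real $x$ with $T_s(x)\ge0$.

*Proof.* The polynomial $T_s-y$ has no term in $x^{s-1}$, so its roots sum to zero. Among their elementary symmetric functions, only the $s$th depends on $y$, and it does so affinely. Newton's identities then give the degree bound in (i).

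For (ii), there is a root $x_0$ with $|x_0|\le1/\sqrt2$. For $s=2$, take $x_0=1/2$. For $s\ge3$, as $\theta$ ranges over $[\pi/4,3\pi/4]$, the angle $s\theta$ covers an interval of length at least $3\pi/2$. Such an interval contains a solution of $\cos(s\theta)=-1/2$, and we take $x_0=\cos\theta$.

If $|x-x_0|<1/(4s)$, then $|x|\le\sqrt3/2$. On this range $|T_s'(x)|\le s/\sqrt{1-x^2}\le2s$. Hence $T_s(x)<-\frac12+\frac12=0$. ∎

*Proof (of Lemma 4.1(ii)).* We may assume $\varepsilon\le1/(68k)$, since otherwise the claimed bound is less than $1$. Let $\rho=17k\varepsilon\le1/4$. Let $a$ list $\rho\,\mathcal R_k(-1/2)$ and let $b$ list $\rho\,\mathcal R_k(0)$.

By Lemma 7.2, the two systems are at distance at least $\rho/(8k)>2\varepsilon$, and Lemma 7.1 applies with $J=k$. Since $L_b\ge(3/4)^k$ pointwise, the $\chi^2$ divergence for one tuple is at most $112(2\rho^2)^k$. This also bounds the Kullback–Leibler divergence. By Pinsker's inequality,
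$$N\ge\frac1{224\,(2\rho^2)^k}\ge(100k\varepsilon)^{-2k},$$
where the last step uses $2\rho^2=578k^2\varepsilon^2$ and $224\le15^k$. ∎

*Proof (of Lemma 4.1(iii)).* Let $s=4\lfloor1/(260\varepsilon)\rfloor$, so that
$$\frac1{130\varepsilon}\le s\le\frac1{65\varepsilon}.$$
Put $\lambda=k/s\ge65k\varepsilon\ge65$ and $n=\lfloor\log_8\lambda\rfloor\ge2$.

We first choose the levels. Let $y_j=j/(2n)$ for $0\le j\le n$, and let $\Delta$ be the forward difference operator with step $1/(2n)$. For every polynomial $q$ of degree at most $n$, Newton's interpolation formula gives
$$q(-1/2)=\sum_{i=0}^n\binom{-n}i\Delta^iq(0)=\sum_{j=0}^nw_j\,q(y_j).$$
The $w_j$ are integers independent of $q$, and
$$\sum_j|w_j|\le2^n\sum_{i=0}^n\binom{n+i-1}i=2^n\binom{2n}n\le8^n.$$

Let the multiset $Y^+$ contain $w_j$ copies of $y_j$ for each $w_j>0$. Let $Y^-$ contain $|w_j|$ copies of $y_j$ for each $w_j<0$, together with one copy of $-1/2$. Every polynomial of degree at most $n$ has the same sum over $Y^+$ as over $Y^-$. In particular the two multisets have the same size, which is at most $8^n$.

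Next we form the coins. In each multiset replace every $y$ by the $s$ points of $\mathcal R_s(y)$. This produces at most $s8^n\le k$ points. Pad with zeros to length $k$ and scale by $\rho=1/4$. Call the resulting vectors $a$ (from $Y^-$) and $b$ (from $Y^+$). By Lemma 7.2(i), both sum to zero, and their power sums agree below order $J=s(n+1)$.

All members of $Y^+$ are nonnegative, and $T_s(0)=1$ because $4$ divides $s$. Thus $T_s(b_i/\rho)\ge0$ for every $i$. On the other hand, $\rho x_0$ is an entry of $a$. By Lemma 7.2(ii), the two systems are at distance at least
$$\frac{\rho}{8s}=\frac1{32s}>2\varepsilon.$$

It remains to bound the distance between their tuple laws. We have $J\ge12$. Also $n+1\le8^{n/2}\le\sqrt\lambda$, so $J/k=(n+1)/\lambda\le\lambda^{-1/2}$. Lemma 7.1 gives
$$\|L_a-L_b\|_2^2\le112\,(3/32)^J(J/k)^{J-2}\le\lambda^{-J/4}.$$
The total variation distance for $N$ tuples is therefore at most $\frac N2\lambda^{-J/8}$, and a learner needs $N\ge\lambda^{J/8}$. Since $J\ge s\log_8\lambda$, we conclude that
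$$\ln N\ge\frac{s\ln^2\lambda}{8\ln8}\ge\frac{c\ln^2(2k\varepsilon)}{\varepsilon}.$$
This proves (iii). ∎

## 8 Conclusion and Future work

We determined the minimax rate for recovering any fixed number of anonymous sources, over every class of finite VC dimension at least two. We also showed that constant accuracy has quasi-polynomial cost in the number of sources. The sample complexity splits into two parts. The part that depends on the dimension comes from estimating inner products and matches the cost of testing whether the sources differ. The remaining part comes from higher moments and is already present for coins.

Two questions remain open. The first is whether the exponent $\log k/\varepsilon^2$ in Theorem 1.5 can be lowered to $\log k/\varepsilon$ uniformly over all classes. The second is whether the quasi-polynomial sample bound can be attained in quasi-polynomial time on large finite domains.

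## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35(4), 2006.

[2] A. Brahmbhatt, R. Saket, and A. Raghuveer. PAC learning linear thresholds from label proportions. In *Proc. NeurIPS*, 2023.

[3] W.-N. Chen and I-H. Wang. Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity. *IEEE Trans. Inf. Theory*, 65(11), 2019.

[4] C. Daskalakis, A. De, G. Kamath, and C. Tzamos. A size-free CLT for Poisson multinomials and its applications. In *Proc. STOC*, 2016.

[5] C. Daskalakis, I. Diakonikolas, and R. A. Servedio. Learning Poisson binomial distributions. In *Proc. STOC*, 2012.

[6] C. Daskalakis, G. Kamath, and C. Tzamos. On the structure, covering, and learning of Poisson multinomial distributions. In *Proc. FOCS*, 2015.

[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

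[8] I. Diakonikolas, D. M. Kane, and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In *Proc. STOC*, 2016.

[9] I. Diakonikolas, D. M. Kane, and A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. In *Proc. COLT*, 2016.

[10] N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 51(1), 2023.

[11] L. Dumitrescu and E. V. Khmaladze. Asymptotic hypotheses testing for the colour blind problem. *Electron. J. Stat.*, 13(2), 2019.

[12] D. Fotakis, V. Kontonis, P. Krysta, and P. Spirakis. Learning powers of Poisson binomial distributions. *arXiv*, 2017.

[13] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. *arXiv*, 2024.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.

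[15] D. V. Hinkley. Two-sample tests with unordered pairs. *J. Roy. Statist. Soc. Ser. B*, 35(2), 1973.

[16] S. Hundrieser, T. Manole, D. Litskevich, and A. Munk. Local Poisson deconvolution for discrete signals. *arXiv*, 2025.

[17] L. Lamy. The econometrics of auctions with asymmetric anonymous bidders. *J. Econometrics*, 167(1), 2012.

[18] J. Li, Y. Rabani, L. J. Schulman, and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. In *Proc. STOC*, 2015.

[19] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 54(10), 2008.

[20] Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *Proc. ITCS*, 2014.

[21] B. Roos. Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion. *Theory Probab. Appl.*, 45(2), 2001.

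[22] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[23] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *Proc. NeurIPS*, 2017.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
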